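\documentclass[a4paper,10pt]{article}

\usepackage[margin=1.25in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\textup{\textsc{Opt}}}
\newcommand{\alg}{\textup{\textsc{Alg}}}
\newcommand{\rd}{\operatorname{round}}

\title{Attaining the Optimal Asymptotic Competitive Ratio for Online Makespan Minimization on Identical and Related Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study makespan minimization when jobs of integral size arrive online over a list. Competitive-ratio approximation schemes compute, for each $\eps>0$, an online algorithm that is within a factor $1+\eps$ of the best one. We remove this loss for the asymptotic competitive ratio, that is, the ratio that disregards additive constants. We give a single deterministic polynomial-time algorithm whose asymptotic ratio is exactly optimal for every number of identical machines and for every vector of rational machine speeds. On identical machines, such an algorithm was known for at most three machines. We have no effective bound on the additive constants, but we bound explicitly the number of scales of the optimum at which the optimal ratio is exceeded by any given amount. We also attain the optimal randomized asymptotic ratio against an oblivious adversary in polynomial time.
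\end{abstract}

\section{Introduction}

Makespan minimization in the \emph{online-list} model goes back to Graham~\cite{graham}. There are $m$ machines, and jobs with positive integral sizes $p_1,p_2,\dots$ appear one at a time. Each job has to be placed on a machine, permanently, before the next one is shown. The aim is to keep the largest completion time, the makespan, small. On \emph{identical} machines, job $j$ takes time $p_j$. On \emph{uniformly related} machines, it takes time $p_j/s_i$ on a machine of speed $s_i$.

Let $\alg(I)$ be the makespan of an online algorithm on a job sequence $I$, and let $\opt(I)$ be the offline optimum. The \emph{strict competitive ratio} of the algorithm is the infimum of all $\rho$ with $\alg(I)\le\rho\,\opt(I)$ for all $I$. Its \emph{asymptotic competitive ratio} is the infimum of all $\rho$ for which some constant $\beta$ satisfies $\alg(I)\le\rho\,\opt(I)+\beta$ for all $I$. The latter is the textbook notion of competitive ratio~\cite{BE}. We write $\rho^*(m)$ for the infimum of the strict ratios of all deterministic online algorithms on $m$ identical machines, whether computable or not. Since instances can be scaled, no algorithm has an asymptotic ratio below $\rho^*(m)$ either (Lemma~\ref{lem:scaling}).

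Megow and Wiese~\cite{MW} and, independently, Chen, Ye, and Zhang~\cite{CYZ} gave \emph{competitive-ratio approximation schemes} for this problem. For given $m$ and $\eps>0$, such a scheme computes an algorithm with strict ratio at most $(1+\eps)\rho^*(m)$, and it approximates $\rho^*(m)$ within a factor $1+\eps$. The accuracy is fixed before the first job, and the guarantee does not improve as the instance grows. Chen et al.\ ask whether an optimal algorithm can be obtained as well. We answer this question in the following sense.

\begin{defn}\label{def:optimal}
An online algorithm is \emph{asymptotically optimal} for $m$ machines if its asymptotic competitive ratio equals $\rho^*(m)$. Equivalently, $\alg(I)\le(\rho^*(m)+o(1))\,\opt(I)$, where the error term tends to zero as $\opt(I)\to\infty$.
\end{defn}

The existence of an optimal strategy follows from compactness. The difficulty lies in computing its decisions. For general online problems, a competitive deterministic strategy may exist although no computable one does~\cite{DM}.

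\subsection{Related Work}

List scheduling has ratio $2-1/m$~\cite{graham}, which is optimal for $m\le3$~\cite{FKT}. As Xiao and Tan~\cite{XT} point out, no other optimal deterministic algorithm is known for identical machines. For four machines, $1.73246\le\rho^*(4)\le26/15$~\cite{janke,CVW}. The best bounds for large numbers of machines are a lower bound of $1.887111$~\cite{XT} and an upper bound of $1.9201$~\cite{FW}. An optimal randomized algorithm is known for two identical machines~\cite{BFKV}.

On two related machines, the optimal deterministic ratio is known for all speeds~\cite{ENSSW}. The worst case over all numbers of machines and all speeds lies between $e$ and $4.858$~\cite{CX}. If preemption is allowed, the algorithm of Ebenlendr, Jawor, and Sgall~\cite{EJS} is optimal for every speed vector. Our result is a non-preemptive counterpart of theirs for the asymptotic ratio.

Competitive-ratio approximation schemes originate with G\"unther, Maurer, Megow, and Wiese \cite{GMMW}, who treat deterministic and randomized algorithms for jobs arriving over time. The work closest to ours is \cite{MW}, which covers any fixed number of identical or related machines, and \cite{CYZ}. The scheme in \cite{CYZ} is polynomial in the number of identical machines for fixed $\eps$, and it also covers a fixed number of unrelated machines. Similar results exist for the $k$-server problem on fixed finite metrics~\cite{moemke} and for randomized bin stretching~\cite{LCB}. In each of these schemes the error is positive and chosen in advance.

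\subsection{Our Results}

We give one deterministic online algorithm that is asymptotically optimal for every number of identical machines (Theorem~\ref{thm:main}) and for every vector of rational speeds (Theorem~\ref{thm:related}). It has no accuracy parameter. Its running time is polynomial, with a degree that does not depend on $m$. On identical machines, all instances on which its ratio exceeds $\rho^*(m)+\delta$ have their optimum in one of $2^{\mathrm{poly}(m/\delta)}$ intervals of the form $[2^t,2^{t+1})$.

The construction also strengthens the theorems of~\cite{MW} directly. For every $\eps>0$ we compute a sequence of algorithms that all have the strict $(1+\eps)$-guarantee of an approximation scheme, and all but finitely many of them are asymptotically optimal as well (Theorem~\ref{thm:strict}). Finally, we attain the optimal randomized asymptotic ratio against an oblivious adversary (Theorem~\ref{thm:random}).

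The natural approach is to run approximation schemes of increasing accuracy. The obstacle is the change from one to the next. Restarting from scratch can add the current makespan to the cost, and infinitely many restarts are needed. Continuing from the current schedule is not evidently better, because an algorithm with ratio $\rho^*+\eps$ may have built a schedule from which $\rho^*+\eps/2$ is out of reach. We measure this damage by the \emph{debt} of a schedule, the least additive term with which a given ratio can still be maintained. We construct an approximation scheme that takes over any schedule and pays no more than its debt. We then show that, as the target ratio decreases to $\rho^*$, the increments of the debt become negligible, uniformly over all schedules.

Container jobs and the use of a bounded part of the history come from~\cite{MW}. Solving a finite game on rescaled states is the approach of~\cite{CYZ}. The debt is related to the potential functions of request-answer games~\cite{BBKTW}, and our bound on its increments is a quantitative form of the argument behind Dini's theorem. We obtain polynomial time by increasing the accuracy very slowly. A comparable trade of running time against a large additive constant appears for the $k$-server problem in~\cite{openai}.

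Our optimality statements concern the asymptotic ratio only. We do not obtain a computable algorithm with strict ratio exactly $\rho^*(m)$. The additive constants depend on the machines, and in the deterministic case we have no effective bound on them.

\paragraph{Outline of the paper.} Section~\ref{sec:identical} develops the deterministic algorithm for identical machines, and Section~\ref{sec:related} transfers it to related machines. Section~\ref{sec:random} treats randomized algorithms. Section~\ref{sec:conclusion} lists open problems.

\section{Identical Parallel Machines}\label{sec:identical}

The \emph{load vector} of a schedule lists the total job size on each machine. For a vector $x\ge0$, let $|x|=\sum_i x_i$, and let $\|x\|=\max_i x_i$ be the makespan. With a view to Section~\ref{sec:related}, we use only that $\|\cdot\|$ is a monotone norm and that
\begin{equation}\label{eq:norm}
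 |x|/\mu\le\|x\|\le|x| \qquad\text{for all }x\ge0
\end{equation}
for an integer $\mu\ge m$. In this section, $\mu=m$.

We identify jobs with their sizes and treat job sets as multisets. The total size of $J$ is $p(J)$, and $\lambda J$ denotes $J$ with all sizes multiplied by $\lambda$. We abbreviate $\rho^*=\rho^*(m)$. By~\eqref{eq:norm}, every schedule of $J$ has makespan between $p(J)/\mu$ and $p(J)$. In particular, $1\le\rho^*\le\mu$.

Input instances are integral, but in the analysis we allow all positive rational sizes. A \emph{strategy} is an arbitrary map $A$ that chooses, for every nonempty finite job sequence, a machine for the last job. We write $A(F)$ for the load vector that it produces on a sequence $F$. Constants hidden in $O(\cdot)$ are absolute.

\subsection{Scaling and Coarsening}

We first note that neither additive constants nor rational sizes change the optimal ratio.

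\begin{lemma}\label{lem:scaling}
No online algorithm has an asymptotic competitive ratio below $\rho^*$. Moreover, there is a strategy $A^*$ with $\|A^*(F)\|\le\rho^*\opt(F)$ for all rational sequences $F$.
\end{lemma}
\begin{proof}
Suppose that $\alg(I)\le\rho\,\opt(I)+\beta$ for all integral $I$, where $\beta\ge0$. For a positive integer $\lambda$, schedule $I$ as $\alg$ schedules $\lambda I$. Since $\opt(I)\ge1/\mu$ for nonempty $I$, this has strict ratio at most $\rho+\beta\mu/\lambda$. Letting $\lambda\to\infty$ gives $\rho\ge\rho^*$.

For the second claim, let $A_n$ have strict ratio at most $\rho^*+1/n$ on integral instances. Let $A'_n$ decide on $F$ as $A_n$ decides on $n!\,F$ if that sequence is integral, and arbitrarily otherwise. There are countably many rational sequences and $m$ possible decisions for each. Hence a subsequence of $(A'_n)$ converges pointwise to a strategy $A^*$. For each $F$ there are arbitrarily large $n$ such that $n!\,F$ is integral and $A^*$ agrees with $A'_n$ on all prefixes of $F$. The claim follows.
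\end{proof}

All our simplifications of a job set have the following form.

\begin{defn}
A job set $J'$ is a \emph{$(B,E)$-coarsening} of $J$ if $p(J')\le p(J)+E$ and $J$ can be partitioned into nonempty groups, one for each job of $J'$, such that
\begin{itemize}
\item each job of $J'$ is at least as large as the total size of its group, and
\item each group with more than one job has total size at most $B$.
\end{itemize}
We call $p(J')-p(J)$ the \emph{padding}.
\end{defn}

If coarsenings are applied in succession, or to disjoint job sets, the result is again a coarsening. The values of $E$ add up, and the largest value of $B$ applies.

\begin{lemma}\label{lem:coarse}
If $J'$ is a $(B,E)$-coarsening of $J$, then for every job set $F$,
\[
 \opt(J\cup F)\le\opt(J'\cup F)\le\opt(J\cup F)+\mu B+E .
\]
\end{lemma}
\begin{proof}
For the first inequality, replace each job of $J'$ by its group. For the second, take an optimal schedule of $J\cup F$ and remove all jobs in groups with more than one member. Let $w_i$ be the size removed from machine $i$. Reinsert these groups one at a time, each on a machine $i$ that has so far received less than $w_i$. Such a machine exists as long as a group remains. No load ends up more than $B$ above its original value. Finally, enlarge every group to its job in $J'$. The load increases sum to at most $mB+E$, and the claim follows from~\eqref{eq:norm}.
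\end{proof}

We use two coarsenings. Both depend on an integer $q\ge2$ and a rational \emph{unit} $g>0$.

\emph{Rounding} works offline. While $J$ contains two jobs smaller than $qg$, replace the two smallest jobs by their sum. Then round every job up to a multiple of $g$. We denote the result by $\rd_g(J)$.

\emph{Packing} works online and passes integral jobs on to another scheduler. A job $p\ge qg$ is passed on as a job of size $\lceil p/g\rceil$. A smaller job is put into the open \emph{container}, which has capacity $q^2g$. If there is no open container, or if the job does not fit, a new container replaces the open one and receives the job. Each new container is passed on as a job of size $q^2$. Every original job goes to the machine chosen for the job that represents it or its container.

\begin{lemma}\label{lem:pack}
The set $\rd_g(J)$ is a $(2qg,\;p(J)/q+g)$-coarsening of $J$. If packing $J$ passes on the jobs $K$, then $gK$ is a $(q^2g,\;2p(J)/q+q^2g)$-coarsening of $J$.
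\end{lemma}
\begin{proof}
In rounding, every merged job is smaller than $2qg$. At most $p(J)/(qg)+1$ jobs remain after merging, and each is increased by less than $g$.

In packing, a job $p\ge qg$ is increased by less than $g\le p/q$. A container that has been replaced has unused capacity less than $qg$ and content more than $(q^2-q)g$. Its unused capacity is therefore at most $2/q$ times its content. The open container has unused capacity at most $q^2g$.
\end{proof}

\subsection{Configurations and Their Debt}

A \emph{configuration} is a pair $C=(\ell,J)$ of a rational vector $\ell\ge0$ and a job set $J$. It is \emph{proper} if $\ell$ is the load vector of a schedule of $J$.

\begin{defn}\label{def:debt}
A strategy $A$ \emph{pays $d$ at ratio $\rho$} from $C=(\ell,J)$ if
\[
 \|\ell+A(F)\|\le\rho\,\opt(J\cup F)+d
\]
for every finite rational sequence $F$, including the empty one. For $\rho\ge\rho^*$, the \emph{debt} $D_\rho(C)$ is the infimum of all $d\ge0$ for which such a strategy exists.
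\end{defn}

The strategy $A^*$ of Lemma~\ref{lem:scaling} shows that $0\le D_\rho(C)\le\|\ell\|$. The debt is nonincreasing in $\rho$. By rescaling strategies, $D_\rho(\lambda\ell,\lambda J)=\lambda D_\rho(\ell,J)$ for all rational $\lambda>0$.

We approach the optimal ratio along the sequence
\[
 r_{-1}=2\mu,\qquad r_k=\rho^*+4^{-k}\quad(k\ge0).
\]
For $k\ge0$, the largest relative increase of the debt in step $k$ is
\[
 \gamma_k=\sup\left\{\frac{D_{r_k}(C)-D_{r_{k-1}}(C)}{p(J)}\;:\;C=(\ell,J)\text{ proper},\ J\ne\emptyset\right\}\in[0,1].
\]
The next lemma is the reason why the accuracy can be raised infinitely often.

\begin{lemma}\label{lem:jumps}
For every $\delta\in(0,1]$, at most $2^{O(\mu^4/\delta^2)}$ indices $k$ satisfy $\gamma_k>\delta$. In particular, $\gamma_k\to0$.
\end{lemma}
\begin{proof}
Let $q=\lceil36\mu^2/\delta\rceil$ and $g=1/q^2$. To a proper configuration $C=(\ell,J)$ with $p(J)=1$ we assign the representative
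\[
 \widehat C=\bigl(g\lfloor\ell/g\rfloor,\ \rd_g(J)\bigr),
\]
where vectors are rounded componentwise. Replacing $C$ by $\widehat C$ changes the left-hand side in Definition~\ref{def:debt} by at most $mg\le\mu/q$. By Lemmas~\ref{lem:coarse} and~\ref{lem:pack}, it changes the optimum on the right-hand side by at most $2\mu/q+2/q\le4\mu/q$. Both bounds hold for all $A$ and $F$. Hence, for all $\rho\in[\rho^*,2\mu]$,
\[
 |D_\rho(C)-D_\rho(\widehat C)|\le\frac{\mu}{q}+2\mu\cdot\frac{4\mu}{q}\le\frac\delta4 .
\]

Measured in units of $g$, a representative consists of a vector in $\{0,\dots,q^2\}^m$ and a multiset of positive integers with sum at most $2q^2$. There are $2^n$ sequences of positive integers with sum at most $n$. So there are at most $(q^2+1)^m\,2^{2q^2}=2^{O(q^2)}$ representatives.

Suppose that $\gamma_k>\delta$. By scaling, this is witnessed by a proper configuration $C$ with $p(J)=1$, and then $D_{r_k}(\widehat C)-D_{r_{k-1}}(\widehat C)>\delta/2$. For a fixed representative, $D_{r_k}(\widehat C)$ is nondecreasing in $k$ and stays in $[0,1]$. Each representative therefore accounts for at most $2/\delta$ indices.
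\end{proof}

\subsection{An Approximation Scheme for Arbitrary Starting Configurations}

Fix $k\ge1$ and set
\[
 \eps=4^{-k},\qquad q=q_k=40\mu^3\,4^k,\qquad G=3q^3 .
\]
For a rational $\rho\in[1,2\mu]$ we define a game with finitely many positions. A \emph{position} is a triple $(x,K,b)$, where $x\in\mathbb Z_{\ge0}^m$, $K$ is a multiset of positive integers, $|x|\le p(K)\le G$, and $b\in\{0,\dots,G\}$. It is \emph{safe} if
\[
 \|x\|\le\rho\,\opt(K)+b .
\]
The adversary has two kinds of moves.
\begin{itemize}
\item It may \emph{release} a positive integer $a\le G-p(K)$. The scheduler chooses a machine $i$, and the position becomes $(x+ae_i,\,K\cup\{a\},\,b)$, where $e_i$ is the $i$-th unit vector.
\item It may \emph{halve} the position, which then becomes $\bigl(\lfloor x/2\rfloor,\ \tfrac12\rd_2(K),\ \lceil b/2\rceil\bigr)$.
\end{itemize}
Halving yields a position, because the new job set has total size between $p(K)/2$ and $p(K)$.

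Let $W_\rho$ be the largest set of safe positions that is closed under halving and in which every release has an answer leading back into the set. We compute it by starting from all safe positions and repeatedly deleting those that violate one of the two conditions. There are at most $2^G(G+1)^{m+1}$ positions, and $\opt(K)$ can be found by dynamic programming over $(G+1)^m$ load vectors. Since $m\le q$, computing $W_\rho$ takes $2^{O(q^3)}$ arithmetic operations.

\begin{lemma}\label{lem:complete}
Let $(x,K,b)$ be a position. If some strategy pays $b$ at ratio $\rho$ from the configuration $(x,K)$, then $(x,K,b)\in W_\rho$.
\end{lemma}
\begin{proof}
We check that the positions with this property satisfy the conditions that define $W_\rho$. They are safe, as the empty sequence shows. A release is answered as the strategy would answer it, and the remainder of the strategy pays $b$ from the resulting configuration. For halving, the rescaled strategy pays $b/2$ from $(x/2,K/2)$. Its guarantee remains valid when we round the loads down, round $b/2$ up, and coarsen the job set (Lemma~\ref{lem:coarse}).
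\end{proof}

We now turn $W_\rho$ into a \emph{routine} that continues the schedule from a proper configuration $C=(\ell_0,J_0)$. Let $P$ denote the total size of all jobs revealed so far, including $J_0$ and the current job.

When its first job arrives, the routine sets $g$ to the power of two $g_0$, possibly smaller than $1$, with $q^3g_0\le P<2q^3g_0$. It starts in the position
\begin{equation}\label{eq:start}
 \bigl(\lfloor\ell_0/g_0\rfloor,\ \rd_{g_0}(J_0)/g_0,\ b_0\bigr),
\end{equation}
where $b_0$ is the least value for which this triple is in $W_\rho$. The job set in~\eqref{eq:start} has total size at most $2q^3+2q^2+1\le G$, so the triple is a position. Every job, including the first, is then handled in two steps.
\begin{enumerate}
\item While $P\ge2q^3g$, halve the position, double $g$, and close the open container, if there is one.
\item Apply packing with unit $g$ to the job. If an integral job is passed on, release it in the game and choose a machine that keeps the position in $W_\rho$.
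\end{enumerate}

\begin{lemma}\label{lem:sound}
If $b_0$ exists, then all releases of the routine are legal. After each job that it assigns, the actual configuration $(\ell,J)$ satisfies
\[
 \|\ell\|\le(\rho+\eps)\opt(J)+g_0(b_0-1).
\]
\end{lemma}
\begin{proof}
After Step~1 we always have $q^3g\le P<2q^3g$. Let $(x,K,b)$ be the current position. We first claim that
\begin{equation}\label{eq:inv}
 \ell_i\le g(x_i+1)\quad\text{for all }i,\qquad\text{and}\qquad g(b-1)\le g_0(b_0-1).
\end{equation}
Both statements hold initially. During a period in which $g$ is unchanged, the actual size added to a machine since the start of the period is at most $g$ times the size added to it in the game. Halving preserves~\eqref{eq:inv}, because $x_i+1\le2(\lfloor x_i/2\rfloor+1)$ and $2(\lceil b/2\rceil-1)\le b-1$.

Next we claim that, after each job, $gK$ is a $(P/q,\,18P/q)$-coarsening of $J$. The set $gK$ arises from $J$ by rounding and packing with units at most $g$. So every group with more than one job has size at most $q^2g\le P/q$. By Lemma~\ref{lem:pack}, the padding has the following sources.
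\begin{itemize}
\item The initial rounding contributes at most $p(J_0)/q+g_0\le3q^2g_0$.
\item A halving that changes the unit from $g'$ to $2g'$ contributes at most $(G/q+2)g'\le4q^2g'$.
\item Packing with unit $g'$ contributes at most $q^2g'$, plus $2/q$ times the total size of the jobs packed with this unit.
\end{itemize}
The units used so far are distinct powers of two, so they sum to less than $2g$. The padding is thus at most $16q^2g+2P/q\le18P/q$.

This estimate uses only the legality of earlier moves. It therefore applies to the set $K$ that results from the intended release. Since $q\ge36$, it gives $g\,p(K)\le\frac32P<Gg$, and the release is legal.

Finally, the current position lies in $W_\rho$ and is therefore safe. With~\eqref{eq:inv} and Lemma~\ref{lem:coarse} we obtain
\begin{align*}
 \|\ell\|&\le g\|x\|+\mu g\;\le\;\rho\,\opt(gK)+gb+\mu g\\
 &\le\rho\,\opt(J)+\rho(\mu+18)\frac Pq+(\mu+1)g+g_0(b_0-1)\\
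 &\le\rho\,\opt(J)+40\mu^2\frac Pq+g_0(b_0-1).
\end{align*}
The last step uses $\rho\le2\mu$ and $g\le P/q$. As $P\le\mu\,\opt(J)$, the middle term is at most $\eps\,\opt(J)$.
\end{proof}

The two lemmas also allow us to choose $\rho$ without knowing $\rho^*$.

\begin{prop}\label{prop:routine}
For every $k\ge1$ we can compute, in time $2^{O(q_k^3)}$, a rational $\rho_k$ with
\[
 \rho^*+4^{-k}\le\rho_k\le\rho^*+3\cdot4^{-k},
\]
together with the set $W_{\rho_k}$. The corresponding routine $R_k$ can be started from every proper configuration $C$, and $g_0(b_0-1)\le D_{r_k}(C)$. After each job that it assigns,
\begin{equation}\label{eq:routine}
 \|\ell\|\le r_{k-1}\opt(J)+D_{r_k}(C).
\end{equation}
\end{prop}
\begin{proof}
Let $\bar\rho$ be the least multiple of $\eps$ in $[1,\mu]$ with $(0,\emptyset,0)\in W_{\bar\rho}$. By Lemmas~\ref{lem:scaling} and~\ref{lem:complete}, every multiple of $\eps$ in $[\rho^*,\mu]$ qualifies. So $\bar\rho$ exists and $\bar\rho\le\rho^*+\eps$. By Lemma~\ref{lem:sound}, the routine for $\bar\rho$ has strict ratio at most $\bar\rho+\eps$ when started from the empty configuration. So $\bar\rho\ge\rho^*-\eps$. Set $\rho_k=\bar\rho+2\eps\le2\mu$. This requires solving at most $\mu/\eps+1\le q$ games.

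Now let $C=(\ell_0,J_0)$ be proper, and put $b=\lfloor D_{r_k}(C)/g_0\rfloor+1$. Since $D_{r_k}(C)\le p(J_0)<2q^3g_0$, we have $b\le G$. Since $bg_0>D_{r_k}(C)$ and $\rho_k\ge r_k$, some strategy pays $bg_0$ at ratio $\rho_k$ from $C$. After rescaling, it pays $b$ from the configuration formed by the first two entries of~\eqref{eq:start}, because these only lower the loads and coarsen the jobs. By Lemma~\ref{lem:complete}, $b_0$ exists and $b_0\le b$. Thus $g_0(b_0-1)\le D_{r_k}(C)$. Lemma~\ref{lem:sound} and $\rho_k+\eps\le r_{k-1}$ give~\eqref{eq:routine}.
\end{proof}

Let $R_0$ be list scheduling. Like any algorithm, it satisfies~\eqref{eq:routine} for $k=0$, since $r_{-1}\ge\mu$.

\subsection{Increasing the Accuracy Online}

We use the thresholds
\[
 T_0=0,\qquad T_k=2^{t_k}\quad\text{with}\quad t_k=2^{q_k^3}\qquad(k\ge1).
\]
For an integer $\kappa\ge0$, the algorithm $\alg_\kappa$ works as follows. The \emph{stage} of job $j$ is the maximum of $\kappa$ and the largest $k$ with $T_k\le p_1+\dots+p_j$. When the first job of stage $k$ arrives, the algorithm starts $R_k$ from the configuration formed by the earlier jobs. This routine assigns all jobs of the stage. A large job may cause stages to be skipped.

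\begin{lemma}\label{lem:switch}
Let $I$ be an instance of total size $P$ whose last job has stage $k>\kappa$, and let $C_k$ be the configuration from which $\alg_\kappa$ starts $R_k$. Then
\begin{equation}\label{eq:debt}
 D_{r_k}(C_k)\le(\gamma_{k-1}+\gamma_k+4^{1-k})\,T_k
\end{equation}
and
\begin{equation}\label{eq:ratio}
 \frac{\alg_\kappa(I)}{\opt(I)}\le\rho^*+2\mu\,4^{1-k}+\mu(\gamma_{k-1}+\gamma_k)\frac{T_k}{P}.
\end{equation}
\end{lemma}
\begin{proof}
For each stage $h$ that occurs, let $C_h$ be its starting configuration and let $d_h=D_{r_h}(C_h)$. The first stage starts from the empty configuration, whose debt is zero.

Let $h<h'$ be two stages that occur consecutively. The algorithm could have kept running $R_h$ from $C_{h'}$. By~\eqref{eq:routine}, this continuation pays $d_h$ at ratio $r_{h-1}$. This includes the empty sequence, since $R_h$ has already assigned a job. Hence $D_{r_{h-1}}(C_{h'})\le d_h$. The jobs of $C_{h'}$ have total size less than $T_{h+1}$. By the definition of the $\gamma_i$,
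\[
 d_{h'}\le d_h+(\gamma_h+\dots+\gamma_{h'})\,T_{h+1}\le d_h+\sum_{i=h+1}^{h'}(\gamma_{i-1}+\gamma_i)\,T_i .
\]
Summing over the stages gives $d_k\le\sum_{i=1}^k(\gamma_{i-1}+\gamma_i)T_i$. The thresholds satisfy $T_i\ge4^iT_{i-1}$, and all $\gamma_i$ are at most $1$. So the terms with $i<k$ sum to at most $4T_{k-1}\le4^{1-k}T_k$, which proves~\eqref{eq:debt}.

Since $k>\kappa$, we have $P\ge T_k$. Inequality~\eqref{eq:ratio} now follows from~\eqref{eq:routine}, \eqref{eq:debt}, and $\opt(I)\ge P/\mu$.
\end{proof}

We call $\lfloor\log_2\opt(I)\rfloor$ the \emph{scale} of a nonempty instance $I$. We can now prove the main result.

\begin{theorem}\label{thm:main}
For jobs of integral size on $m$ identical machines, the deterministic online algorithm $\alg_0$ has the following properties.
\begin{enumerate}
\item[(a)] For every $m$, its asymptotic competitive ratio is exactly $\rho^*(m)$.
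\item[(b)] It assigns each job in time polynomial in $m$ and in the binary length of the jobs revealed so far.
\item[(c)] For every $\delta\in(0,1]$, the instances $I$ with $\alg_0(I)>(\rho^*(m)+\delta)\opt(I)$ have, taken together, at most $2^{O(m^{12}/\delta^3)}$ different scales.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) As $\opt(I)\to\infty$, the total size $P$ and the stage $k$ of the last job tend to infinity. By Lemma~\ref{lem:jumps} and $T_k\le P$, the right-hand side of~\eqref{eq:ratio} tends to $\rho^*$. So for every $\delta>0$ there is a $Z$ such that $\alg_0(I)\le(\rho^*+\delta)\opt(I)$ whenever $\opt(I)\ge Z$. On all other instances the makespan is at most $\mu Z$. The matching lower bound is Lemma~\ref{lem:scaling}. The same argument applies to every $\alg_\kappa$.

(b) The stage is found by comparing the numbers $q_k^3$ with $\lfloor\log_2\log_2P\rfloor$, and it is $0$ if $P=1$. The routine $R_k$ with $k\ge1$ is used only when $\log_2P\ge t_k$. At that point at least $t_k$ bits of input have been read. Constructing $R_k$ takes time $2^{O(q_k^3)}=t_k^{O(1)}$. The initial rounding, the $O(\log P)$ halvings, the packing, and the table lookups take polynomial time as well.

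(c) Let $k_0\ge1$ be minimal with $2\mu\,4^{1-k_0}\le\delta/2$. Then $q_{k_0}=O(\mu^4/\delta)$. Instances that end before stage $k_0$ satisfy $1/\mu\le\opt(I)<T_{k_0}$. They have at most $t_{k_0}+\lceil\log_2\mu\rceil=2^{O(\mu^{12}/\delta^3)}$ scales.

Suppose that $I$ ends in a stage $k\ge k_0$ and has ratio above $\rho^*+\delta$. By~\eqref{eq:ratio},
\[
 \mu(\gamma_{k-1}+\gamma_k)\,T_k/P>\delta/2 .
\]
This implies $\max\{\gamma_{k-1},\gamma_k\}>\delta/(4\mu)$, which by Lemma~\ref{lem:jumps} holds for at most $2^{O(\mu^6/\delta^2)}$ indices $k$. It also implies $P<4\mu T_k/\delta$, and hence $T_k/\mu\le\opt(I)<4\mu T_k/\delta$. Each of these indices thus contributes $O(\log(4\mu^2/\delta))$ scales.
\end{proof}

A small modification combines asymptotic optimality with the strict guarantee of~\cite{MW}.

\begin{theorem}\label{thm:strict}
Given $m$ and a rational $\eps>0$, we can compute a value $\rho'$ with $\rho'\le\rho^*(m)\le(1+\eps)\rho'$ and an infinite sequence of deterministic online algorithms for integral jobs on $m$ identical machines with the following properties. Each algorithm runs in polynomial time and has strict competitive ratio at most $(1+\eps)\rho^*(m)$. All but finitely many of them have asymptotic competitive ratio exactly $\rho^*(m)$.
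\end{theorem}
\begin{proof}
For each $\kappa\ge1$ with $4^{1-\kappa}\le\eps/2$, we modify $\alg_\kappa$ as follows. Before changing to a new routine, it computes the value $g_0(b_0-1)$ of that routine. If this value exceeds $\eps P/(2\mu)$, it refuses the change and keeps its current routine forever.

The first routine starts from the empty configuration and has $g_0(b_0-1)\le0$. Every later routine that is accepted satisfies $g_0(b_0-1)\le\frac\eps2\opt(J)$ as long as it runs. By Lemma~\ref{lem:sound}, the strict ratio is at most $r_{\kappa-1}+\eps/2\le\rho^*+\eps\le(1+\eps)\rho^*$. The running time is bounded as in Theorem~\ref{thm:main}, apart from the table of $R_\kappa$, whose size depends only on $m$ and $\kappa$.

By Lemma~\ref{lem:jumps}, all sufficiently large $\kappa$ satisfy $\gamma_{k-1}+\gamma_k+4^{1-k}\le\eps/(2\mu)$ for every $k>\kappa$. For such $\kappa$, Proposition~\ref{prop:routine} and~\eqref{eq:debt} show that no change is ever refused. The algorithm then equals $\alg_\kappa$ and is asymptotically optimal.

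Finally, let $\rho'=\max\{1,\rho_\kappa-3\cdot4^{-\kappa}\}$ for the first admissible $\kappa$. Then $\rho'\le\rho^*\le\rho'+\eps/4\le(1+\eps)\rho'$.
\end{proof}

The proof does not tell us from which member on the sequence is asymptotically optimal.

\section{Uniformly Related Machines}\label{sec:related}

Let $s=(s_1,\dots,s_m)$ be a vector of positive rational speeds, normalized so that $\min_i s_i=1$. Let $\rho^*(s)$ be the infimum of the strict ratios of deterministic online algorithms for these speeds. Load vectors still record the total job size on each machine. We set
\[
 \|x\|=\max_i\frac{x_i}{s_i},\qquad\mu=\Bigl\lceil\sum_i s_i\Bigr\rceil .
\]

\begin{theorem}\label{thm:related}
There is a deterministic online algorithm for integral jobs on related machines that, given any rational speed vector $s$, has asymptotic competitive ratio exactly $\rho^*(s)$. It assigns each job in time polynomial in the binary length of $s$ and of the jobs revealed so far. For $\delta\in(0,1]$, it exceeds the ratio $\rho^*(s)+\delta$ on at most $2^{O(\mu^{12}/\delta^3)}$ scales. Moreover, Theorem~\ref{thm:strict} holds with $s$ in place of $m$.
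\end{theorem}
\begin{proof}
The makespan $\|\cdot\|$ is a monotone norm, and $\mu\ge m$. Since all speeds are at least $1$, we have $\|x\|\le|x|$. Summing $x_i\le s_i\|x\|$ over all machines gives $|x|\le\mu\|x\|$. Thus~\eqref{eq:norm} holds, and all performance guarantees of Section~\ref{sec:identical} apply.

Evaluating the norm multiplies the running time by a polynomial in the length of $s$. The number $\mu$ may be exponential in that length. However, $\alg_0$ determines the stage using only the binary representations of the numbers $q_k^3$, and it constructs $R_k$ only after reading at least $2^{q_k^3}$ bits. Its running time is therefore polynomial.
\end{proof}

\section{Randomized Algorithms}\label{sec:random}

We keep the notation of Section~\ref{sec:related}, which includes identical machines. A randomized algorithm may draw uniform random integers from a given range. It is charged its expected makespan on a sequence that is fixed in advance. Let $\rho^{\mathrm r}(s)\le\mu$ be the infimum of the strict ratios of all randomized strategies. The scaling argument of Lemma~\ref{lem:scaling} shows that none of them has a smaller asymptotic ratio.

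This case is simpler than the deterministic one, because the times at which the algorithm restarts can be hidden from the adversary. We use random restarts as in~\cite{GMMW}, and we solve finite versions of the problem by linear programming as in~\cite{LCB}.

\begin{theorem}\label{thm:random}
There is a randomized polynomial-time online algorithm for integral jobs that, given any rational speed vector $s$, has asymptotic competitive ratio exactly $\rho^{\mathrm r}(s)$ against an oblivious adversary.
\end{theorem}
\begin{proof}
Let $H_q=2\cdot4^qq^3$ and $N_q=q^{2^{H_q}}$. There are $2^{H_q}$ integral sequences of total size at most $H_q$. For $q\ge\mu+2$, there are at most $N_q$ deterministic strategies on these sequences. A linear program finds a rational distribution $B_q$ over these strategies that minimizes the largest expected ratio. This ratio is at most $\rho^{\mathrm r}(s)$, since every randomized strategy induces such a distribution. The computation is polynomial in $N_q$ and in the length of $s$.

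Partition the nonnegative integers into consecutive blocks: first $N_2$ blocks of length $1$, then $N_3$ blocks of length $2$, and so on. Let $L_i$ be the length of block $i$. Choose $c_i$ uniformly from block $i$, independently for all $i$. Note that $c_1=0$. \emph{Epoch} $i$ consists of the jobs $j$ with
\[
 2^{c_i}\le p_1+\dots+p_j<2^{c_{i+1}} .
\]
In epoch $i$, let $q=L_i$. If $q<\mu+2$, use list scheduling. Otherwise, ignore all earlier jobs, apply packing with unit $g=2^{c_i}/q^3$, and give the resulting integral jobs $K$ to an independent sample of $B_q$. Since $c_{i+1}-c_i\le2q$, the jobs of the epoch have total size less than $4^qq^3g$. By Lemma~\ref{lem:pack}, $p(K)\le(1+2/q)4^qq^3+q^2\le H_q$, as required.

Let $P$ be the total size of the jobs so far. The distribution $B_q$ is needed only when $\log_2P\ge N_q$, and only blocks that begin at or before $\log_2P$ have to be generated. The computation of a number $N_q$ is stopped once it exceeds $\log_2P$. The running time is thus polynomial.

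Now fix an instance $I$ of total size $P$, and let $t=\lfloor\log_2P\rfloor$ lie in block $h$. Assume that $P$ is so large that $L:=L_{h-1}\ge\mu+2$. The last job belongs to an epoch $i\in\{h-1,h\}$, whose parameters satisfy $q\ge L$ and $q^2g\le P/L$. Condition on all the numbers $c_1,c_2,\dots$. By Lemmas~\ref{lem:coarse} and~\ref{lem:pack}, the jobs of epoch $i$ alone have expected makespan at most
\[
 \rho^{\mathrm r}(s)\,\opt(gK)\le\rho^{\mathrm r}(s)\bigl(\opt(I)+(\mu+3)P/L\bigr).
\]
The jobs of earlier epochs have total size less than $2^{c_i}$, so they add at most $2^{c_i}$ to the makespan. We have $c_i\le t$, and each integer in blocks $h-1$ and $h$ is chosen with probability at most $1/L$. Hence $\mathbb E[2^{c_i}]\le\sum_{u=0}^t2^u/L\le2P/L$. With $P\le\mu\,\opt(I)$ we conclude that
\[
 \mathbb E[\alg(I)]\le\bigl(\rho^{\mathrm r}(s)+6\mu^3/L\bigr)\opt(I).
\]
Since $L\to\infty$ as $\opt(I)\to\infty$, the theorem follows.
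\end{proof}

\section{Conclusion and Further Research}\label{sec:conclusion}

For integral jobs on identical machines, and on related machines with rational speeds, polynomial-time algorithms achieve the same asymptotic competitive ratio as arbitrary strategies. This holds both with and without randomization. The thresholds in our constructions are far too large for practical use, and we obtain no new numerical bounds on the optimal ratios.

Lemma~\ref{lem:jumps} bounds how often the debt can increase substantially, but not when this happens for the last time. An effective rate for $\gamma_k\to0$ would make the additive constants in Theorem~\ref{thm:main} explicit. It would also identify an asymptotically optimal member of the sequence in Theorem~\ref{thm:strict}. Whether a computable algorithm attains the strict ratio $\rho^*(m)$ for every $m$ remains open. So does the problem, raised in~\cite{MW}, of approximating $\sup_m\rho^*(m)$.

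Our deterministic argument rests on two features of the problem. It is invariant under scaling, and finitely many configurations approximate all normalized ones with an additive error that is independent of the future input. It would be interesting to see which other online problems admit the same treatment.

\end{document}
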